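# Minimax Rates for Learning with Augmented Classes from the Spectrum of the Known Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation error of kernel methods for learning with augmented classes (LAC). With $n_l$ labeled examples from $K$ known classes and $n_u$ unlabeled testing examples, existing guarantees are of order $K/\sqrt{n_l}+K/\sqrt{n_u}$. We give a polynomial-time algorithm whose error, for strongly convex losses, is controlled by the effective dimension of the *known classes alone*. The new classes are arbitrary and the model may be misspecified. For example, if the known classes have proportion $\theta$ and span $d$ feature dimensions, the error under square loss is $O(d\theta/n_l+d/n_u)$. For square loss we determine the minimax error up to universal constants, for every spectral profile, radius, mixture proportion and pair of sample sizes. We also prove that every algorithm whose scores lie in the kernel space suffers error $\Omega(1/\sqrt{n_u})$, even when the known classes occupy a single point.

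## 1. Introduction

A classifier deployed in an open environment will meet classes that were missing from its labeled data. Learning with augmented classes (Da et al., 2014) asks it to recognize such instances while still separating the known classes. Zhang et al. (2019) showed that unlabeled testing data yield a convex unbiased estimator of the testing risk. Their EULAC algorithm minimizes this estimator in a reproducing kernel Hilbert space (RKHS), and their Theorem 4 bounds its estimation error over an RKHS ball by

$$\mathcal O_p\Big(\frac{K+1}{\sqrt{n_l}}+\frac{K+1}{\sqrt{n_u}}\Big).\tag{1}$$

In supervised learning, such rates improve when the kernel spectrum decays. Carrying this over directly would require an assumption on the spectrum of the testing distribution, and hence on the new classes, about which the learner knows least. We show that no such assumption is needed.

The intuition is that a learner never has to model a region containing only new classes, since it can answer "new" throughout that region. We therefore pull each prediction toward this answer, by an amount that grows with the leverage of the query point. The pull is costly only on known-class instances, and it pays for the sampling noise of the unlabeled data.

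Our contributions are the following.

1. We propose an algorithm that, under square loss, replaces (1) by a universal constant times
$$\inf_{\lambda>0}\Big\{\theta\lambda\Lambda^2+\Big(\frac{\theta}{n_l}+\frac1{n_u}\Big)\big(1+\mathcal N(\lambda)\big)\Big\}.$$
Here $\Lambda$ is the radius of the ball and $\mathcal N$ is the effective dimension of the training distribution. The result extends to all strongly convex losses of the unbiased form and has a high-probability version.
2. We characterize the minimax error under square loss. For well-specified models with $\theta\le1/2$, we also obtain the minimax 0-1 excess risk.
3. We show that no sharper analysis of EULAC could give these rates, because they require predictors outside the RKHS.

We first review related work (Section 2) and state the problem (Section 3). We then develop the algorithm (Section 4) and its guarantees (Section 5). The contribution is theoretical, and we report no experiments.

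## 2. Related Work

Da et al. (2014) first used unlabeled data for LAC, through a geometric assumption. Zhang et al. (2019) introduced the class shift condition and the risk used here. Shu et al. (2023) extended the unbiased estimator to arbitrary losses, with an error of order $K(\theta/\sqrt{n_l}+1/\sqrt{n_u})$. Garg et al. (2022) allow the known-class proportions to change and study their estimation. We keep the original setting and improve the rate.

Positive-unlabeled learning corresponds to $K=1$. Its convex unbiased risk is due to du Plessis et al. (2015), and Mansouri and Ben-David (2025) give nearly tight agnostic bounds for VC classes. Faster rates are known under smoothness or margin conditions (Kwon et al., 2020; Coudray et al., 2023). Kernel density ratio estimation is also close to our square-loss problem, and has fast rates under source conditions that place the target in the RKHS (Zellinger et al., 2023; Liu et al., 2026). These conditions all restrict the unlabeled distribution, whereas our upper bound does not.

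Our closest technical predecessors concern supervised regression. Shrinking by leverage goes back to Vovk (2001), Azoury and Warmuth (2001) and Forster and Warmuth (2002). In that analysis, examples with target zero already incur no cost. Mourtada et al. (2023) prove effective-dimension bounds for ridge versions of these predictors, and Vaškevičius and Zhivotovskiy (2023) separate them from constrained least squares. Those procedures need the label of every instance. In LAC, no instance is ever labeled as new, and the two parts of the risk are observed on independent samples. Our main step is a choice of prediction and regression targets that makes the errors from these two samples cancel (Lemma 1).

We borrow several further devices:

- quadratic surrogates for curved losses (Hazan et al., 2007; Jézéquel et al., 2020);
- self-tuned regularization (Bartlett et al., 2007);
- linearly increasing weights (Lacoste-Julien et al., 2012);
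- reverse martingales for leave-one-out quantities (Aden-Ali et al., 2023);
- negative quadratic terms for high-probability bounds (van der Hoeven et al., 2023).

## 3. Problem Statement

**LAC Problem.** The label space is $\mathcal Y=\{1,\dots,K,nc\}$. The distribution $P_{tr}$ has labels in $\{1,\dots,K\}$, and $P_{new}$ has label $nc$. We assume the class shift condition

$$P_{te}=\theta P_{tr}+(1-\theta)P_{new},\qquad 0<\theta\le1.$$

The learner receives $n_l$ labeled examples from $P_{tr}$ and $n_u$ unlabeled examples from $P_{te}$, all independent. As in the analysis behind (1), $\theta$ is known. A score function $f:\mathcal X\to\mathbb R^{K+1}$ predicts $\arg\max_k f_k(x)$. We write $R(f)$ for its 0-1 risk under $P_{te}$ and $R^*$ for the Bayes risk.

**Notations.** Let $\kappa$ be a measurable kernel with separable RKHS $\mathbb F$ and feature map $\Phi$. The comparison class is

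$$\mathscr F=\Big\{f\in\mathbb F^{K+1}:\ \|f\|_{\mathbb F}^2:=\sum\nolimits_k\|f_k\|_{\mathbb F}^2\le\Lambda^2\Big\}.$$

Expectations under $P_{tr}$ and $P_{te}$ are $\mathbb E_{tr}$ and $\mathbb E_{te}$. The letter $C$ denotes a universal constant, and $\asymp$ denotes equality up to universal constants. Throughout,

$$\tau=\frac{\theta}{n_l}+\frac1{n_u}.$$

## 4. Our Proposal

We first specify the losses and the complexity measure. We then describe the prediction rule and its training.

### 4.1 Problem Refinement

Let $z_y=e_y-e_{nc}\in\mathbb R^{K+1}$, so that $z_{nc}=0$ and $\|z_y\|^2=2$ for known classes. We consider losses of the form $G(v)-\langle z_y,v\rangle$, with $G:\mathbb R^{K+1}\to\mathbb R$ convex. The testing risk of such a loss, when finite, equals

$$R_{LAC}(f)=\mathbb E_{te}\,G(f(x))-\theta\,\mathbb E_{tr}\langle z_y,f(x)\rangle.\tag{2}$$

The risk of Zhang et al. (2019) is the case $G(v)=\psi(v_{nc})+\sum_{k\le K}\psi(-v_k)$, where $\psi$ is convex and $\psi(u)-\psi(-u)=-u$. We denote the infimum of the risk over measurable functions by $R^*_{LAC}$, and the estimation error by

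$$\operatorname{Err}(\hat f)=R_{LAC}(\hat f)-\inf_{f\in\mathscr F}R_{LAC}(f).$$

**Definition 1 (Curvature).** Let $\mathcal V\subseteq\mathbb R^{K+1}$ be a closed convex set containing $f(x)$ for all $f\in\mathscr F$ and $x\in\mathcal X$. The loss has curvature $\mu>0$ on $\mathcal V$ if $G-\frac\mu2\|\cdot\|^2$ is convex on $\mathcal V$.

The square loss $\psi(u)=(1-u)^2/4$ has curvature $1/2$ on $\mathbb R^{K+1}$. If $\kappa(x,x)\le r^2$, the logistic loss has curvature $e^{-\Lambda r}/4$ on the ball of radius $\Lambda r$. Remark 2 treats losses without curvature.

**Definition 2 (Known-class Effective Dimension).** We assume $\mathbb E_{tr}\kappa(x,x)<\infty$ and define

$$\Sigma=\mathbb E_{tr}[\Phi(x)\otimes\Phi(x)],\qquad \mathcal N(\lambda)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).$$

This is the usual effective dimension (Caponnetto and De Vito, 2007), computed under $P_{tr}$ only.

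### 4.2 Shrinking toward the New Class

Put $\eta=3/\mu$. Given a provisional score $f(x)$ and a leverage $\nu(x)>0$, define

$$a(x)=\arg\min_{v\in\mathcal V}\Big\{G(v)+\frac{\|v-f(x)\|^2}{2\eta\nu(x)}\Big\},\qquad g(x)=\frac{f(x)-a(x)}{\eta\nu(x)}.\tag{3}$$

Our leverage vanishes only where $\Phi(x)=0$, and there we set $a(x)=g(x)=0$.

Since $G$ is the loss for the label $nc$, rule (3) moves the score toward $a_0=\arg\min_{\mathcal V}G$. For square loss with $\mathcal V=\mathbb R^{K+1}$,

$$a_0=(-1,\dots,-1,1),\qquad a(x)=\frac{f(x)+3\nu(x)\,a_0}{1+3\nu(x)}.$$

### 4.3 Empirical Implementation

We merge the two samples into one stream and fit the provisional scores by weighted ridge regression.

**Algorithm 1.** Set $\pi=\theta/(1+\theta)$, $n=\min\{n_u,\lfloor n_l/(2\pi)\rfloor\}$ and $H_0=0$. For $t=1,\dots,n$:

1. Set $\rho_t=\eta^2(n+H_{t-1})/\Lambda^2$ and $B_t=\rho_tI+\sum_{s<t}s\,\Phi(x_s)\otimes\Phi(x_s)$. Compute
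$$f_t=\arg\min_{f\in\mathbb F^{K+1}}\Big\{\rho_t\|f\|_{\mathbb F}^2+\sum_{s<t}s\,\|f(x_s)-\tilde y_s\|^2\Big\},\qquad \nu_t(x)=t\,\langle\Phi(x),B_t^{-1}\Phi(x)\rangle.$$
2. Obtain $a_t,g_t$ from $f_t,\nu_t$ by (3). Draw an independent $\epsilon_t\sim\mathrm{Bernoulli}(\pi)$.
3. If $\epsilon_t=1$, take the next labeled example $(x_t,y_t)$ and set $\tilde y_t=a_t(x_t)+\eta z_{y_t}$. Otherwise take the next unlabeled example $x_t$ and set $\tilde y_t=a_t(x_t)-\eta g_t(x_t)$.
4. Set $h_t=\nu_t(x_t)/(1+\nu_t(x_t))$ and $H_t=H_{t-1}+t\epsilon_th_t$. Stop if no labeled example remains.

Let $T$ be the last round executed, and put $a_t\equiv a_0$ for $T<t\le n$. Output

$$\hat f=\frac{2}{n(n+1)}\sum_{t=1}^n t\,a_t.$$

Both $f_t(x)$ and $\nu_t(x)$ are computed from the Gram matrix by the standard ridge formulas. Training and prediction thus require polynomially many arithmetic operations and solutions of the convex problem (3). The algorithm needs no knowledge of $\mathcal N$.

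## 5. Theoretical Analysis

We begin with the relation between the surrogate and 0-1 risks. We then give the main upper bound and the lower bounds. Proofs are in the appendices.

### 5.1 Infinite-sample Consistency

For square loss, Zhang et al. (2019) bound the 0-1 excess risk by $\sqrt{2\Delta}$, where $\Delta$ is the surrogate excess risk. We need a version that tracks $\theta$.

**Proposition 1.** *For square loss and any measurable $f$, let $\Delta=R_{LAC}(f)-R^*_{LAC}$. Then $R(f)-R^*\le\sqrt{8\theta\Delta}+4\Delta$.*

### 5.2 Finite-sample Convergence

**Theorem 1.** *Suppose the loss has curvature $\mu$ on $\mathcal V$, and let*

$$\mathcal E=\inf_{\lambda>0}\Big\{\mu\theta\lambda\Lambda^2+\frac{\tau}{\mu}\big(1+\mathcal N(\lambda)\big)\Big\}.$$

*For every $P_{new}$ and all $K,n_l,n_u\ge1$, the output of Algorithm 1 satisfies the following.*

*(a) $\mathbb E\operatorname{Err}(\hat f)\le C\mathcal E$.*

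*(b) If $G$ is also $L$-Lipschitz on $\mathcal V$ with $L\ge\sqrt2$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{Err}(\hat f)\le C\Big(\mathcal E+\frac{L^2}{\mu}\,\tau\log\frac3\delta\Big).$$

Since $\Sigma$ has finite trace, $\lambda\mathcal N(\lambda)\to0$ as $\lambda\to0$. Taking $\lambda$ to be an arbitrarily small multiple of $\sqrt\tau$ shows that $\mathcal E=o(\sqrt\tau)$. The rate is therefore faster than (1) for *every* fixed training distribution, uniformly over the new classes. The next result quantifies the gain.

**Corollary 1.** *For square loss and every $P_{new}$, $\mathbb E\operatorname{Err}(\hat f)$ is at most:*

1. *$Cd\tau$, for any $\Lambda$, if $\Sigma$ has rank at most $d$, where $d\ge1$;*
2. *$C\big((c\tau)^{1/(1+p)}(\theta\Lambda^2)^{p/(1+p)}+\tau\big)$, if $\mathcal N(\lambda)\le c\lambda^{-p}$ for all $\lambda$, where $0<p\le1$;*
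3. *$C_{d,\varrho}\,\tau\log^d(e+\theta\Lambda^2/\tau)$, if $\kappa(x,x')=e^{-\|x-x'\|^2/2}$ and the known-class inputs lie in a ball of radius $\varrho$ within a $d$-dimensional affine subspace.*

**Remark 1.** Part (a) does not involve $K$. For square loss with $\kappa(x,x)\le r^2$, the dependence on $K$ can also be removed from part (b). Take $\mathcal V$ to be the ball of radius $\Lambda r$, on which $G$ is $(\Lambda r+\sqrt{K+1})/2$-Lipschitz. If $\sqrt{K+1}\le\Lambda r+2\sqrt2$, then $L=\Lambda r+\sqrt2$ is admissible. Otherwise every $f\in\mathscr F$ has loss above $2$ everywhere, and the constant score $(-1,\dots,-1,1)$ already has negative estimation error.

**Remark 2.** Suppose $G$ is only convex, as for the double hinge loss, and $\kappa(x,x)\le r^2$. Run the algorithm with $G+\frac\mu2\|\cdot\|^2$ on the ball of radius $\Lambda r$, which changes each risk by at most $\mu\Lambda^2r^2/2$. As $\mathcal N(\lambda)\le r^2/\lambda$, we have $\mathcal E\le2\Lambda r\sqrt{\theta\tau}+\tau/\mu$. The choice $\mu=\sqrt\tau/(\Lambda r)$ gives expected error at most $C\Lambda r\sqrt\tau$. So the square-root rate is retained without curvature.

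### 5.3 Lower Bounds

Call $\bar{\mathcal N}:(0,\infty)\to[3,\infty)$ a *profile* if $\bar{\mathcal N}(\lambda)$ is nonincreasing and $\lambda\bar{\mathcal N}(\lambda)$ is nondecreasing. For any training distribution, $3+\mathcal N$ is a profile.

Fix $K,\theta,\Lambda$ and use the linear kernel on $\ell_2$, into which every separable RKHS embeds. Let $\mathcal P$ be the set of class shift instances with $\mathcal N\le\bar{\mathcal N}$. Let $\mathcal P_0\subseteq\mathcal P$ consist of the well-specified instances, in which some $f\in\mathscr F$ attains $R^*_{LAC}$. Define

$$\bar{\mathcal E}(s)=\inf_{\lambda>0}\{\theta\lambda\Lambda^2+s\bar{\mathcal N}(\lambda)\},\qquad
\Gamma=\min\Big\{\theta,\bar{\mathcal E}\Big(\frac\theta{n_l}\Big)\Big\}+\min\Big\{\theta,1-\theta,\bar{\mathcal E}\Big(\frac1{n_u}\Big)\Big\}.$$

**Theorem 2.** *For square loss, every profile, and all $K\ge2$, $\Lambda>0$, $\theta\in(0,1]$ and $n_l,n_u\ge1$,*

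$$\inf_{\hat f}\sup_{\mathcal P}\mathbb E\operatorname{Err}(\hat f)\ \asymp\ \inf_{\hat f}\sup_{\mathcal P_0}\mathbb E\operatorname{Err}(\hat f)\ \asymp\ \Gamma,$$

*where the infimum is over all learners. If $\theta\le1/2$, then also*

$$\inf_{\hat f}\sup_{\mathcal P_0}\big(\mathbb E R(\hat f)-R^*\big)\asymp\sqrt{\theta\,\Gamma}.$$

The hard instances have $\kappa(x,x)$ bounded independently of the sample sizes. The caps $\theta$ and $1-\theta$ correspond to always predicting the new class and to ignoring it.

The output of Algorithm 1 need not lie in the RKHS. This freedom is necessary.

**Theorem 3.** *Take square loss, $K=1$, $\theta=1/2$, $\Lambda=1$, and the linear kernel on $\{x\in\ell_2:\|x\|^2\le2\}$. There is a point mass $P_{tr}$ with the following property. For all $n_l,n_u$ and every learner with output in $\mathbb F^2$, of any norm, some $P_{new}$ gives*

$$\mathbb E\operatorname{Err}(\hat f)\ge\frac1{2048\sqrt{n_u}}.$$

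*For the same $P_{tr}$, Algorithm 1 has $\mathbb E\operatorname{Err}(\hat f)\le C(1/n_l+1/n_u)$ for every $P_{new}$.*

The lower bound covers EULAC with any regularization parameter, and any corrected or penalized risk minimized over the RKHS.

### 5.4 Overview of Theoretical Results

The surrogate excess risk is the sum of $\operatorname{Err}(\hat f)$ and the approximation error $\inf_{\mathscr F}R_{LAC}-R^*_{LAC}$. Theorem 1 bounds the first term through the known classes only, and Proposition 1 converts the sum into a 0-1 guarantee. The distribution of the new classes thus enters the guarantee only through the approximation error. By Theorem 3, this is impossible for learners confined to the RKHS.

## 6. Conclusion

Under class shift and square loss, the minimax estimation error is determined by the spectral profile of the known classes. It is attained by shrinking ridge predictions toward the new class, together with two simple fallbacks. Our lower bounds concern square loss in expectation, and we do not claim that the confidence term or the dependence on the logistic curvature is optimal. Extending the analysis to an estimated mixture proportion is left open.

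## Appendix A. Proof of Proposition 1

Let $p(x)$ be the vector of class posteriors under $P_{te}$, and let $\hat p=(\mathbf 1+f)/2$. The square loss equals $\|\hat p-e_y\|^2$, so $\Delta=\mathbb E_{te}\|\hat p-p\|^2$. If $\hat k$ is the predicted class, the conditional 0-1 regret satisfies

$$\operatorname{reg}(x):=\max_kp_k(x)-p_{\hat k}(x)\le\sqrt2\,\|\hat p(x)-p(x)\|.\tag{4}$$

Since $\mathbb E_{te}(1-p_{nc})=\theta$, the set $\{p_{nc}<3/4\}$ has probability at most $4\theta$. By Cauchy–Schwarz it contributes at most $\sqrt{8\theta\Delta}$. Outside this set the regret is either zero or at least $1/2$. Hence $\operatorname{reg}\le2\operatorname{reg}^2\le4\|\hat p-p\|^2$ there, which contributes at most $4\Delta$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

By appending unused labeled examples, we regard the stream as $n$ i.i.d. rounds, of which the algorithm executes the first $T$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. These rounds determine the event $\{t\le T\}$ and, on that event, the functions $a_t,g_t,\nu_t$.

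Fix $f^*\in\mathscr F$ with finite risk. For $t\le T$ define

$$w_t(x)=\min\{\nu_t(x)\|g_t(x)\|^2,4\},\qquad u_t(x)=\|f^*(x)-a_t(x)\|^2+\tfrac12\eta^2w_t(x),$$

$$\xi_t=\begin{cases}G(a_t(x_t))-G(f^*(x_t)),&\epsilon_t=0,\\ \langle z_{y_t},f^*(x_t)-a_t(x_t)\rangle,&\epsilon_t=1,\end{cases}\qquad
Z_t=\begin{cases}2u_t(x_t),&\epsilon_t=0,\\-u_t(x_t),&\epsilon_t=1,\end{cases}$$

and put $Y_t=2\eta\xi_t+Z_t$. The first lemma shows that only labeled rounds are charged for their leverage.

**Lemma 1.** *Every realization satisfies*

$$\sum_{t\le T}tY_t\le\eta^2(n+7H_T).\tag{5}$$

*On $\{t\le T\}$, the variables $\xi_t$ and $Z_t$ are integrable, and*

$$(1+\theta)\,\mathbb E_t\xi_t=R_{LAC}(a_t)-R_{LAC}(f^*),\qquad \mathbb E_tZ_t\ge\tfrac12\,\mathbb E_tu_t(x_t)\ge0.\tag{6}$$

*Proof.* **Step 1: the ridge potential.** Define

$$q_t(v)=\|v-\tilde y_t\|^2-\|a_t(x_t)-\tilde y_t\|^2,\qquad J_t(f)=\rho_t\|f\|_{\mathbb F}^2+\sum_{s<t}s\,q_s(f(x_s)).$$

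Then $J_t(f)=\min J_t+\sum_k\langle f_k-f_{t,k},B_t(f_k-f_{t,k})\rangle$. Completing the square shows that adding $t\,q_t(f(x_t))$ to $J_t$ changes its minimum by $tI_t$, where

$$I_t=\frac{\|f_t(x_t)-\tilde y_t\|^2}{1+\nu_t(x_t)}-\|a_t(x_t)-\tilde y_t\|^2.$$

Since $\min J_1=0$ and $\rho_t$ is nondecreasing, we obtain $\min J_t\ge\sum_{s<t}sI_s$. Evaluating the last updated objective at $f^*$ gives

$$\sum_{t\le T}t\big(I_t-q_t(f^*(x_t))\big)\le\rho_T\Lambda^2\le\eta^2(n+H_T).\tag{7}$$

**Step 2: one round.** Drop the index $t$ and the argument $x_t$, and write $D=f^*-a$. Optimality in (3) makes $g$ a subgradient at $a$ of $G$ restricted to $\mathcal V$. Curvature therefore gives

$$\langle g,D\rangle\le G(f^*)-G(a)-\tfrac\mu2\|D\|^2.\tag{8}$$

We also have $f-a=\eta\nu g$. Both statements remain true when $\nu=0$, because then $f=f^*=a=0$.

In an unlabeled round, $f-\tilde y=\eta(1+\nu)g$, so $I=\eta^2\nu\|g\|^2\ge\eta^2w$. By (8) and $\eta\mu=3$,

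$$q(f^*)=\|D\|^2+2\eta\langle g,D\rangle\le-2\eta\xi-2\|D\|^2.$$

Thus $I-q(f^*)\ge2\eta\xi+2u=Y$.

In a labeled round, write $z=z_{y_t}$. Then $q(f^*)=\|D\|^2-2\eta\xi$ and

$$I=\eta^2\Big(\frac{\|\nu g-z\|^2}{1+\nu}-2\Big)=\eta^2h\big(\nu\|g\|^2-2\langle g,z\rangle-2\big).$$

The first expression gives $I\ge-2\eta^2$. In the second, use $2\langle g,z\rangle\le\frac12\|g\|^2+4$ and $h\le\nu$ to get $I\ge-\eta^2(\frac12\nu\|g\|^2+6h)$. Together these yield $I\ge-\frac12\eta^2w-6\eta^2h$.

In both kinds of round, therefore,

$$I_t-q_t(f^*(x_t))\ge Y_t-6\eta^2\epsilon_th_t.\tag{9}$$

Substituting (9) into (7) proves (5).

**Step 3: integrability.** We show by induction that $\sup_x\|a_t(x)\|$ is at most a deterministic constant. Put

$$V_t=\sum_k\langle f_{t,k},B_tf_{t,k}\rangle=J_t(0)-\min J_t\le\sum_{s<t}s\,(q_s(0)-I_s).$$

By the induction hypothesis and (9) with comparator $0$, $V_t$ has a deterministic upper bound. Cauchy–Schwarz gives $\|f_t(x)\|^2\le V_t\nu_t(x)$. Comparing with $v=0$ in (3) then gives $G(a_t(x))\le G(0)+V_t/(2\eta)$. Sublevel sets of $G$ in $\mathcal V$ are bounded by curvature, which completes the induction. Curvature and finite risk also make $\|f^*\|^2$ and $G(f^*)$ integrable.

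**Step 4: conditional means.** A round is unlabeled with probability $1/(1+\theta)$ and labeled with probability $\theta/(1+\theta)$. The identity in (6) now follows from (2). Let $A=\mathbb E_{te}u_t$ and $A'=\theta\,\mathbb E_{tr}u_t$. Since $u_t\ge0$, class shift gives $A'\le A$. Hence

$$\mathbb E_tZ_t=\frac{2A-A'}{1+\theta}\ge\frac{A+A'}{2(1+\theta)}=\tfrac12\,\mathbb E_tu_t(x_t).\qquad∎$$

To bound $H_T$, we use the following known inequality.

**Lemma 2 (Boucheron et al., 2013, Theorem 6.12).** *Let $Q\ge0$ be a function of independent variables, and let $Q_i$ be a function of all of them except the $i$-th. If $0\le Q-Q_i\le1$ for all $i$ and $\sum_i(Q-Q_i)\le Q$, then $\mathbb Ee^{\gamma Q}\le\exp((e^\gamma-1)\mathbb EQ)$ for every $\gamma\ge0$.*

**Lemma 3.** *For each $\lambda>0$ there is a random variable $U\ge0$ with $\mathbb Ee^{U/4}\le e^{\mathcal N(\lambda)}$ and*

$$H_T\le\frac{\pi\lambda n^2\Lambda^2}{4\eta^2}+16nU.$$

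*Proof.* **Step 1: reduction to labeled features.** Put $c=\pi\lambda n$ and $\rho=cn/4$. The vectors $\varphi_t=\epsilon_t\Phi(x_t)$, $t\le n$, are i.i.d. with second moment $\pi\Sigma$.

Split $\{1,\dots,n\}$ into the blocks $[2^j,2^{j+1})$, $0\le j\le\lfloor\log_2n\rfloor$. For $t$ in block $j$, set $s_j=\lceil2^{j-1}\rceil$ and

$$S_t=\sum_{s=s_j}^t\varphi_s\otimes\varphi_s,\qquad \bar h_t=\langle\varphi_t,(S_t+cI)^{-1}\varphi_t\rangle\in[0,1].$$

Let $U_j$ be the sum of $\bar h_t$ over block $j$, and let $U=\sum_j2^jU_j/\sum_j2^j$.

Let $t_0\le T$ be the last round with $\rho_{t_0}<\rho$, or $0$ if there is none. If $t_0\ge1$, then $H_{t_0}\le n+H_{t_0-1}\le\rho\Lambda^2/\eta^2$. This bound on $H_{t_0}$ is trivial if $t_0=0$.

Consider a labeled round $t$ in block $j$ with $t_0<t\le T$. Since $s_j\ge t/4$,

$$B_t+t\,\varphi_t\otimes\varphi_t\succeq\tfrac t4(S_t+cI).$$

By Sherman–Morrison, $h_t=t\langle\varphi_t,(B_t+t\,\varphi_t\otimes\varphi_t)^{-1}\varphi_t\rangle\le4\bar h_t$. Using $\sum_j2^j\le2n$, we obtain

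$$H_T\le\rho\Lambda^2/\eta^2+8\sum_j2^jU_j\le\rho\Lambda^2/\eta^2+16nU.$$

By convexity, it remains to show $\mathbb Ee^{U_j/4}\le e^{\mathcal N(\lambda)}$ for each $j$.

**Step 2: exchangeability.** Fix a block with last index $t_1$. Write $S=S_{t_1}$ and $Q=\operatorname{tr}(S(S+cI)^{-1})$. For $t$ in the block, let $\mathcal G_t$ be generated by $S_t,\varphi_{t+1},\dots,\varphi_{t_1}$. Then $Q$ and $\bar h_{t+1},\dots,\bar h_{t_1}$ are $\mathcal G_t$-measurable. Exchangeability gives

$$\mathbb E[\bar h_t\mid\mathcal G_t]=\frac{\operatorname{tr}(S_t(S_t+cI)^{-1})}{t-s_j+1}\le\frac{Q}{2^{j-1}}.$$

Apply $e^{\bar h_t/4}\le1+(e^{1/4}-1)\bar h_t$ and condition on $\mathcal G_t$ successively, starting from the first index of the block. The block has at most $2^j$ indices, so

$$\mathbb Ee^{U_j/4}\le\mathbb Ee^{\gamma Q},\qquad\gamma=2(e^{1/4}-1)<\log2.$$

**Step 3: concentration of $Q$.** Let $Q_i$ be the value of $Q$ after deleting $\varphi_i$ from $S$. Put $M=S+cI$ and $l_i=\langle\varphi_i,M^{-1}\varphi_i\rangle<1$. Sherman–Morrison gives

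$$Q-Q_i=\frac{c\,\|M^{-1}\varphi_i\|^2}{1-l_i}.$$

Since $M\succeq\varphi_i\otimes\varphi_i+cI$, we have $l_i\ge l_i^2+c\|M^{-1}\varphi_i\|^2$. Thus $0\le Q-Q_i\le l_i$, while $\sum_il_i=Q$. Lemma 2 yields $\mathbb Ee^{\gamma Q}\le e^{\mathbb EQ}$.

Finally, $Q$ is a concave increasing function of $S$, and $\mathbb ES\preceq n\pi\Sigma$. Jensen's inequality gives $\mathbb EQ\le\mathcal N(c/(n\pi))=\mathcal N(\lambda)$. ∎

**Proof of Theorem 1.** Choose $f^*$ with risk within $\mathcal E$ of the infimum over $\mathscr F$. Choose $\lambda$ at which the expression defining $\mathcal E$ is at most $2\mathcal E$.

We first account for early stopping. Curvature gives $G(f^*)-G(a_0)\ge\frac\mu2\|f^*-a_0\|^2$. By (2) and class shift,

$$R_{LAC}(a_0)-R_{LAC}(f^*)\le\theta\,\mathbb E_{tr}\Big[\sqrt2\|f^*-a_0\|-\tfrac\mu2\|f^*-a_0\|^2\Big]\le\frac\theta\mu.$$

Since $n\pi\le n_l/2$, the Chernoff bound gives $\Pr(T<n)\le e^{-n_l/6}$.

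Put $X=2\eta\sum_{t\le T}t\,\mathbb E_t\xi_t$ and $\zeta=(1+\theta)/(\eta n(n+1))$. Convexity of the risk and (6) give

$$R_{LAC}(\hat f)-R_{LAC}(f^*)\le\zeta X+\frac\theta\mu\,\mathbb 1(T<n).\tag{10}$$

The definition of $n$ implies $(1+\theta)/(n+1)\le2\tau$. Lemmas 1 and 3 therefore yield

$$\zeta\sum_{t\le T}tY_t\le\frac7{12}\mu\theta\lambda\Lambda^2+\frac{6\tau}{\mu}(1+112U).\tag{11}$$

*Part (a).* The event $\{t\le T\}$ is determined before round $t$, and $\mathbb E_tZ_t\ge0$. Hence $\mathbb EX\le\mathbb E\sum_{t\le T}tY_t$. Moreover $\mathbb EU\le4\mathcal N(\lambda)$ and $\theta e^{-n_l/6}\le3\tau$. Taking expectations in (10) and (11) proves the claim.

*Part (b).* For $v,v'\in\mathcal V$, curvature and the Lipschitz condition give

$$\tfrac\mu8\|v-v'\|^2\le\tfrac12\big(G(v)+G(v')\big)-G\big(\tfrac{v+v'}2\big)\le\tfrac L2\|v-v'\|.$$

So $\mathcal V$ has diameter at most $4L/\mu=4\eta L/3$. As $L^2\ge2$, it follows that $u_t\le3\eta^2L^2$. Also $|\xi_t|\le L\sqrt{u_t(x_t)}$. Consequently

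$$Y_t^2\le36\eta^2L^2u_t(x_t),\qquad|Y_t|\le11\eta^2L^2.$$

Let $\gamma=1/(72\eta^2L^2n)$. Then $|\gamma tY_t|\le1$, and (6) gives $\gamma t\,\mathbb E_tY_t^2\le\mathbb E_tZ_t$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb E_te^{-\gamma tY_t}\le\exp\big(-\gamma t\,\mathbb E_tY_t+\gamma^2t^2\,\mathbb E_tY_t^2\big)\le\exp(-2\eta\gamma t\,\mathbb E_t\xi_t).$$

Iterating gives $\mathbb E\exp\big(\gamma(X-\sum_{t\le T}tY_t)\big)\le1$. By Markov's inequality, each of the following fails with probability at most $\delta/3$:

$$X\le\sum_{t\le T}tY_t+72\eta^2L^2n\log\frac3\delta,\qquad U\le4\mathcal N(\lambda)+4\log\frac3\delta.$$

If $e^{-n_l/6}\le\delta/3$, we also exclude the event $T<n$. Otherwise $\theta\le6\tau\log(3/\delta)$, and the last term of (10) is absorbed into the stated bound. Since $\zeta\eta^2n\le6\tau/\mu$, substitution into (10) and (11) finishes the proof. ∎

**Proof of Corollary 1.** For the first claim, use $\mathcal N\le d$ and let $\lambda\to0$. For the second, take $\lambda=(c\tau/(\theta\Lambda^2))^{1/(1+p)}$.

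For the third, move the origin to the center of the ball and expand

$$\kappa(x,x')=e^{-\|x\|^2/2}e^{-\|x'\|^2/2}\sum_{j\ge0}\frac{\langle x,x'\rangle^j}{j!}.$$

On the subspace, the terms with $j<J$ have rank at most $J^d$. The remaining terms have diagonal $\Pr(\mathrm{Poisson}(\|x\|^2)\ge J)\le e^{2\varrho^2-J}$. So the eigenvalues of $\Sigma$ after the first $J^d$ sum to at most $e^{2\varrho^2-J}$, and $\mathcal N(\lambda)\le J^d+e^{2\varrho^2-J}/\lambda$. Take $\lambda=\min\{1,\tau/(\theta\Lambda^2)\}$ and $J=1+\lceil2\varrho^2+\log(1/\lambda)\rceil$. ∎

## Appendix C. Proof of Theorem 2

**Upper bounds.** If either minimum in $\Gamma$ equals $\theta$, output $a_0=(-1,\dots,-1,1)$, whose risk is $2\theta$. Otherwise the first minimum is $\bar{\mathcal E}(\theta/n_l)$. If the second is $\bar{\mathcal E}(1/n_u)$, apply Theorem 1 and

$$\bar{\mathcal E}(\tau)\le2\max\{\bar{\mathcal E}(\theta/n_l),\bar{\mathcal E}(1/n_u)\}.$$

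In the remaining case, the second minimum is $1-\theta$. Here $n_l>3$, because $3\theta/n_l\le\bar{\mathcal E}(\theta/n_l)<\theta$. Split the labeled sample in two, erase the labels of one half, and run Algorithm 1 with mixture proportion $1$. Its expected estimation error under $P_{tr}$ is at most $C\bar{\mathcal E}(\theta/n_l)/\theta$.

Project the resulting scores onto the convex hull of $\{2e_y-\mathbf1:y\in\mathcal Y\}$. This increases no loss and makes every loss at most $2$. Comparators have nonnegative loss on $P_{new}$, so

$$\mathbb E\operatorname{Err}(\hat f)\le C\bar{\mathcal E}(\theta/n_l)+2(1-\theta).$$

This proves the upper bound $C\Gamma$ in all cases. The 0-1 upper bound on $\mathcal P_0$ follows from Proposition 1, Jensen's inequality and $\Gamma\le2\theta$.

**Lower bounds.** We use Assouad's argument. Suppose the data distributions are indexed by $\sigma\in\{\pm1\}^m$, and flipping one sign gives Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Under a uniform $\sigma$, any estimator then gets at least $m/4$ signs wrong in expectation.

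*Parameters.* We treat two cases together:

- **Labeled case:** $s=\theta/n_l$ and $\omega=\theta$. The *rival class* is $2$.
- **Unlabeled case:** $s=1/n_u$ and $\omega=\min\{\theta,1-\theta\}$, which we may assume positive. The rival class is $nc$.

The two monotonicity conditions make a profile continuous. Hence some $\lambda$ solves $\theta\lambda\Lambda^2=s\bar{\mathcal N}(\lambda)$. Set

$$m=\Big\lfloor\frac{\bar{\mathcal N}(\lambda)}3\Big\rfloor,\quad\beta^2=\frac1{16}\min\Big\{1,\frac{sm}\omega\Big\},\quad\alpha^2=\frac{\theta\lambda m}\omega,\quad b^2=\frac{6(K+1)}{\Lambda^2}.$$

Then $m\ge1$ and $\bar{\mathcal E}(s)\le2s\bar{\mathcal N}(\lambda)\le12sm$.

*Instances.* Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell_2$, and let $x_{j,\pm}=b\,\mathbf e_0\pm\alpha\,\mathbf e_j$ for $1\le j\le m$. At $x_{j,\pm}$, class $1$ has posterior $(1\pm\sigma_j\beta)/2$ and the rival class has the rest. The testing mass of $x_{j,\pm}$ is

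$$\frac\omega{2m}\quad\text{(labeled case)},\qquad\frac\omega{2m}(1\mp\sigma_j\beta)\quad\text{(unlabeled case)}.$$

In both cases these points carry known-class mass at most $\theta$ and new-class mass at most $1-\theta$, and neither amount depends on $\sigma$. Put the remaining known-class mass at $b\,\mathbf e_{m+1}$ with label $1$. Put the remaining new-class mass at $b\,\mathbf e_{m+2}$.

All inputs satisfy $\|x\|^2\le b^2+\theta\lambda\bar{\mathcal N}(\lambda)/(3\omega)$. Since $\lambda$ increases with $s$ and $s\le1$, this is bounded independently of the sample sizes.

*Membership in $\mathcal P_0$.* The training masses of $x_{j,+}$ and $x_{j,-}$ are equal. In the unlabeled case, both are $\omega(1-\beta^2)/(4m\theta)$. Thus $\Sigma$ is diagonal. Its eigenvalues on $\mathbf e_1,\dots,\mathbf e_m$ are at most $\alpha^2\omega/(\theta m)=\lambda$, and at most two other eigenvalues are nonzero. For every $t>0$, the profile conditions give

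$$\mathcal N(t)\le2+m\min\{1,\lambda/t\}\le2+\bar{\mathcal N}(t)/3\le\bar{\mathcal N}(t).$$

The Bayes score $2p-\mathbf1$ agrees on the support with a linear function whose squared norm is at most

$$\frac{3(K+1)}{b^2}+\frac{2m\beta^2}{\alpha^2}\le\frac{\Lambda^2}2+\frac{sm}{8\theta\lambda}\le\Lambda^2.$$

So each instance belongs to $\mathcal P_0$.

*Divergence.* In the labeled case, only the law of the labeled sample depends on $\sigma$. Flipping one sign changes four atoms, and the $\chi^2$ divergence per example is at most $4\beta^2/(m(1-\beta))\le8\beta^2/m$.

In the unlabeled case, only the law of the unlabeled sample depends on $\sigma$. A flip changes two atoms, and the $\chi^2$ divergence per example is at most $8\omega\beta^2/m$.

In both cases, the Kullback–Leibler divergence of the full data is at most $8\omega\beta^2/(sm)\le1/2$.

*Risk.* Given a learner, guess $\sigma_j=+1$ exactly when it predicts class $1$ at $x_{j,+}$. A wrong guess gives $\operatorname{reg}(x_{j,+})\ge\beta$, and hence $\|\hat p-p\|^2\ge\beta^2/2$ at that point by (4). The point has mass at least $\omega/(4m)$. Averaging over $\sigma$ gives

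$$\mathbb E\operatorname{Err}(\hat f)\ge\frac{\omega\beta^2}{32},\qquad\mathbb ER(\hat f)-R^*\ge\frac{\omega\beta}{16}.$$

Here $\omega\beta^2\ge\min\{\omega,\bar{\mathcal E}(s)\}/192$, so one of the two cases has $\omega\beta^2\ge\Gamma/384$. This proves the surrogate lower bound. If $\theta\le1/2$, then $\omega=\theta$ in both cases, and the same case gives $\omega\beta\ge\sqrt{\theta\Gamma/384}$. ∎

## Appendix D. Proof of Theorem 3

Let $P_{tr}$ be the point mass at $(\mathbf e_0,1)$. Then $\Sigma$ has rank one, and the upper bound follows from Corollary 1.

For the lower bound, put $m=\lceil\sqrt{n_u}\rceil$ and $\beta^2=m/(16n_u)$. Then $\beta\le1/4$ and $m\beta^2\le1/4$. For $\sigma\in\{\pm1\}^m$, give the new-class point $\mathbf e_0\pm\mathbf e_j$ testing mass $(1\pm\sigma_j\beta)/(4m)$. The labeled sample does not depend on $\sigma$. Flipping one sign gives Kullback–Leibler divergence at most $4n_u\beta^2/m=1/4$.

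Let $Y=1$ on the known class and $Y=-1$ on the new class, and set $F(w)=\mathbb E_{te}(\langle w,x\rangle-Y)^2$. Scores $f_1=\langle w,\cdot\rangle$ and $f_{nc}=\langle w',\cdot\rangle$ have risk $\frac14F(w)+\frac14F(-w')$. Expanding gives

$$F(w)=\tfrac12(w_0-1)^2+\tfrac12(1-\beta^2)(w_0+1)^2+\frac1{2m}\sum_{j=1}^m\big(w_j+(1+w_0)\beta\sigma_j\big)^2.$$

A minimizer has $w_0^*=\beta^2/(2-\beta^2)\le1/31$, $w_j^*=-(1+w_0^*)\beta\sigma_j$ for $1\le j\le m$, and all other coordinates zero. Hence $\|w^*\|^2<1/2$, and the optimal pair $(w^*,-w^*)$ lies in $\mathscr F$. Every output in $\mathbb F^2$ therefore satisfies

$$4\operatorname{Err}(\hat f)\ge F(w)-F(w^*)=\Big(1-\frac{\beta^2}2\Big)(w_0-w_0^*)^2+\frac1{2m}\sum_{j=1}^m\big(w_j+(1+w_0)\beta\sigma_j\big)^2.$$

If $w_0\le-1/2$, the first term is at least $1/8$. Otherwise each $j$ with $w_j\sigma_j\ge0$ contributes at least $\beta^2/(8m)$. In both cases,

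$$\operatorname{Err}(\hat f)\ge\frac{\beta^2}{32m}\,\big|\{1\le j\le m:w_j\sigma_j\ge0\}\big|.$$

Apply Assouad's argument from Appendix C to the guesses $-\operatorname{sign}(w_j)$, with ties broken arbitrarily. The set above has expected size at least $m/4$. Some $\sigma$ therefore gives

$$\mathbb E\operatorname{Err}(\hat f)\ge\frac{\beta^2}{128}\ge\frac1{2048\sqrt{n_u}}.\qquad∎$$
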